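# Negativity Sets of Generalized Monotone Operators

Claude

*Autonomous unpublished manuscript*

We study how large the set $\{\sigma<0\}$ can be when the function $\sigma$ in the definition of a σ-monotone operator is allowed to take negative values. In an Asplund space this set is a countable union of discrete sets. In every other real Banach space it can be an arc, and indeed a homeomorphic copy of any separable metrizable space which is a countable union of closed finite-dimensional subsets. This is best possible, since in the James tree space nothing else occurs.

Keywords: Monotone operator, σ-monotone operator, Asplund space, James tree space, covering dimension

2020 Mathematics Subject Classification: 47H05, 46B22, 46B20, 54F45

## 1. Introduction

Premonotone operators were introduced in $\mathbb R^n$ by Iusem, Kassay and Sosa [9]. Alizadeh, Hadjisavvas and Roohi [1] studied them in Banach spaces and proved that they are locally bounded at interior points of the domain. These operators are defined by the inequality

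$$\langle x^*-y^*,x-y\rangle\ge-\min\{\sigma(x),\sigma(y)\}\|x-y\|,\qquad x^*\in T(x),\ y^*\in T(y), \tag{1}$$

where $\sigma$ is a nonnegative function. The restriction on the sign is explained in [1, Remark 2.2(iii)]: on a line segment contained in the domain, (1) permits $\sigma<0$ only at countably many points. This suggests the following question. How large can the whole set $\{\sigma<0\}$ be? Can it, for instance, contain an arc?

The question also concerns ordinary monotone operators, because the same sets arise as sets of points at which a monotone operator has a value with nonempty interior. Points with large values were studied in separable spaces by Zajíček [16] and Veselý [15]. In particular, when the dual is separable, the points at which the value contains a ball of a given finite codimension are covered by countably many finite-dimensional Lipschitz surfaces. The countability of our sets in spaces with separable dual is the simplest fact of this kind, and we do not claim it as new. Our main concern is what happens without separability of the dual.

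We will show that the dividing line is the Asplund property. In Section 2 we extend the observation of [1] to differentiable curves with nonzero derivative, and we check that in an Asplund space $\{\sigma<0\}$ is a countable union of discrete sets. In Section 3 we prove that in every non-Asplund space it can contain topological cubes of all finite dimensions, as well as arcs which are arbitrarily close to being Lipschitz. It follows that a Banach space fails to be Asplund exactly when the unit ball of some equivalent norm has an arc consisting of vertices. Section 4 contains a matching upper bound in the James tree space, and our main result (Theorem 4.3): a separable metrizable space can be realized as $\{\sigma<0\}$ in every non-Asplund space if and only if it is a countable union of closed finite-dimensional subsets.

We use the following notation. Throughout, $X$ is a nonzero real Banach space and $B^*$ is the closed unit ball of $X^*$. Topological terms refer to the norm unless we say otherwise. The space $X$ is Asplund if each of its separable subspaces has separable dual. For $T:X\to2^{X^*}$ we write

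$$D(T)=\{x:T(x)\ne\emptyset\},\qquad V(T)=\{x:\operatorname{int}T(x)\neq\emptyset\}.$$

A vertex of a convex set is a point of the set at which the normal cone has nonempty interior. An arc is a homeomorphic image of $I=[0,1]$. We denote by $Q=I^{\mathbb N}$ the Hilbert cube, and we set $Q_n=\{t\in Q:t_k=0\text{ for }k>n\}$ and $Q_f=\bigcup_nQ_n$. Finally, $\dim$ is the covering dimension. A metrizable space is *strongly countable-dimensional* if it is a countable union of closed finite-dimensional subsets.

## 2. Negativity sets

**Definition 2.1.** (i) Given $T:X\to2^{X^*}$ and $\sigma:D(T)\to\mathbb R$, we call $T$ *σ-monotone* if (1) holds for all $x,y\in D(T)$.

(ii) A set $N\subseteq X$ is a *negativity set* if $N=\{x\in D(T):\sigma(x)<0\}$ for some $\sigma$ and some σ-monotone operator $T$.

(iii) A set $A\subseteq X$ is *sharp* if there are $c>0$ and a map $S:A\to X^*$ with bounded range such that

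$$\forall x,y\in A,\quad \langle S(x)-S(y),x-y\rangle\ge c\|x-y\|. \tag{2}$$

**Remark 2.2.** (i) Both classes of sets are stable under taking subsets and are unaffected by equivalent renorming.

(ii) The closure of a sharp set is sharp. Indeed, for $x\in\overline A\setminus A$ choose $x_n\in A$ with $x_n\to x$, and let $S(x)$ be a weak* cluster point of $\{S(x_n)\}$. Since $S$ is bounded, one can pass to the limit in (2), first in one variable and then in the other.

**Proposition 2.3.** *For $N\subseteq X$ the following are equivalent.*

(i) *$N$ is a negativity set.*

(ii) *$N$ is a countable union of sharp sets.*

(iii) *$N\subseteq V(T)$ for some maximal monotone $T$ with $D(T)=X$.*

(iv) *$N\subseteq V(T)$ for some monotone $T$.*

**Proof.** (i) ⇒ (ii). Choose $S(x)\in T(x)$ for $x\in N$. The sets $\{x\in N:\sigma(x)\le-1/k,\ \|S(x)\|\le k\}$ are sharp and cover $N$.

(ii) ⇒ (iii). Let $N=\bigcup_kA_k$, where $A_k$ satisfies (2) with $S_k$ and $c_k$. The operator $x\mapsto S_k(x)+\frac{c_k}2B^*$ is monotone on $A_k$. After multiplication by a positive number, its range lies in $2^{-k}B^*$.

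The Debrunner–Flor lemma [13, Lemma 1.7] implies that if $C\subseteq X^*$ is nonempty, weak* compact and convex, then one can add to any monotone subset of $X\times C$ a point of $X\times C$ with prescribed first coordinate, preserving monotonicity. By Zorn's lemma our operator therefore has a monotone extension $T_k$ with domain $X$ and range in $2^{-k}B^*$. The operator

$$x\mapsto\Big\{\sum_kx_k^*:\ x_k^*\in T_k(x)\Big\}$$

is monotone, has domain $X$, and its value at each point of $N$ contains a ball. Take a maximal monotone extension.

(iii) ⇒ (iv) is trivial.

(iv) ⇒ (i). For $x\in N$ choose $S(x)$ and $r(x)>0$ with $S(x)+r(x)B^*\subseteq T(x)$. For $x\in D(T)\setminus N$ choose any $S(x)\in T(x)$ and put $r(x)=0$. Monotonicity of $T$ gives $\langle S(x)-S(y),x-y\rangle\ge r(x)\|x-y\|$, and likewise with $r(y)$. Hence $S$ is σ-monotone for $\sigma=-r$. □

The proof shows that every negativity set comes from an operator defined on all of $X$. The next result contains [1, Remark 2.2(iii)] as the case of an affine map.

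**Proposition 2.4.** *Let $N\subseteq X$ be a negativity set and $\gamma$ a map from a real interval into $X$. Then there are at most countably many $t\in\gamma^{-1}(N)$ at which $\gamma$ has a nonzero derivative.*

**Proof.** By Proposition 2.3 we may assume that $N$ satisfies (2). It is enough to show that every such $t$ is isolated in $\gamma^{-1}(N)$. Otherwise there are $t_n\in\gamma^{-1}(N)\setminus\{t\}$ tending to $t$ from one side. Put $x=\gamma(t)$ and $x_n=\gamma(t_n)$. Then $x_n\to x$, we may assume $x_n\ne x$, and the vectors $v_n=(x_n-x)/\|x_n-x\|$ converge to some $v$.

Let $z^*$ be a weak* cluster point of $\{S(x_n)\}$. Applying (2) to $x_n,x_m$ and letting $m\to\infty$ along a subnet, we get $\langle S(x_n)-z^*,v_n\rangle\ge c$. Thus $\langle S(x_n)-z^*,v\rangle\ge c/2$ for all large $n$, contrary to the choice of $z^*$. □

**Corollary 2.5.** *If $X$ has the Radon–Nikodým property, then a negativity set $N\subseteq X$ meets every rectifiable curve in a set of one-dimensional Hausdorff measure zero.*

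**Proof.** Let $\gamma$ be the parametrization by arc length. Lipschitz maps from an interval into $X$ are differentiable almost everywhere [3, Theorem 5.21], so $\|\gamma'\|=1$ almost everywhere. By Proposition 2.4 the set $\gamma^{-1}(N)$ is null, and so is its image under $\gamma$. □

The assumption on $X$ cannot be dropped.

**Example 2.6.** In $L_1[0,1]$ consider the classical nowhere differentiable curve $\gamma(t)=1_{[0,t]}$, and put $S(\gamma(t))=1_{[0,t]}\in L_\infty[0,1]$. Then

$$\langle S(\gamma(t))-S(\gamma(s)),\gamma(t)-\gamma(s)\rangle=|t-s|=\|\gamma(t)-\gamma(s)\|.$$

So one can have $\sigma\equiv-1$ on an isometric copy of $I$.

**Proposition 2.7.** *Let $X$ be an Asplund space. Then every negativity set in $X$ is a countable union of discrete sets. A separable subset of $X$ is a negativity set if and only if it is countable.*

**Proof.** Let $A$ be a separable set satisfying (2), and let $Y$ be its closed linear span. The functionals $S(x)|_Y$, $x\in A$, are at mutual distance at least $c$ in the separable space $Y^*$, so $A$ is countable. Since singletons are sharp, the second assertion follows from Proposition 2.3.

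For the first assertion it suffices, by Remark 2.2(ii), to consider a closed sharp set $A$. We have just seen that $A$ contains no Cantor set. Being complete, it has no nonempty perfect subset, so each of its points has a Cantor–Bendixson rank. Let $A_k$ consist of those $x\in A$ for which all other points of $A$ at distance less than $1/k$ from $x$ have smaller rank. Then $A=\bigcup_kA_k$, and distinct points of $A_k$ are at distance at least $1/k$. □

## 3. Arcs and cubes in non-Asplund spaces

By a *tree* we mean a countably infinite partially ordered set $(\Theta,\preceq)$ in which the predecessors of each element form a finite chain. There may be more than one minimal element. A *branch* is a nonempty chain which contains the predecessors of each of its elements.

The following lemma is a form of Stegall's construction [14]; see Brooker [4] for a systematic treatment of such systems. We prove the version that we need.

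**Lemma 3.1.** *Let $X$ be non-Asplund and let $\Theta$ be a tree. There are vectors $x_\theta\in X$, $\theta\in\Theta$, of norm at most $2$, with the following property. For every branch $b$ there is $b^*\in2B^*$ such that $\langle b^*,x_\theta\rangle=1$ for $\theta\in b$ and $\langle b^*,x_\theta\rangle=0$ for $\theta\notin b$.*

**Proof.** By the Hahn–Banach theorem we may assume that $X$ is separable and $X^*$ is not. Adjoin a least element to $\Theta$, and label the elements by $0,1,2,\dots$ so that the immediate predecessor $p(n)$ of each $n\ge1$ satisfies $p(n)<n$.

Riesz's lemma and transfinite induction give unit vectors $z_\alpha^*\in X^*$, $\alpha<\omega_1$, each at distance greater than $1/2$ from the span of the preceding ones. The ball $B^*$ is weak* compact and metrizable. Hence, after deleting countably many of these vectors, we are left with a set $Z$ such that every weak* neighborhood of a point of $Z$ contains uncountably many points of $Z$.

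We construct $a_n^*\in Z$ and a biorthogonal system $(x_n,e_n^*)$ with $\|x_n\|\le2$, $e_n^*\in\operatorname{span}\{a_0^*,\dots,a_n^*\}$ and

$$\|e_n^*-(a_n^*-a_{p(n)}^*)\|\le2^{-n}\qquad(n\ge1). \tag{3}$$

Start with any $a_0^*=e_0^*\in Z$ and any $x_0$ with $\|x_0\|\le2$ and $\langle a_0^*,x_0\rangle=1$. At step $n$, uncountably many $a^*\in Z$ satisfy

$$\sum_{k<n}|\langle a^*-a_{p(n)}^*,x_k\rangle|\,\|e_k^*\|<2^{-n}.$$

Choose one of them, $a_n^*$, whose ordinal index exceeds those of $a_0^*,\dots,a_{n-1}^*$. Its distance from their span is greater than $1/2$, and equals the norm of its restriction to $\bigcap_{k<n}\ker a_k^*$. So this intersection contains a vector $x_n$ with $\|x_n\|\le2$ and $\langle a_n^*,x_n\rangle=1$. The functional

$$e_n^*=a_n^*-a_{p(n)}^*-\sum_{k<n}\langle a_n^*-a_{p(n)}^*,x_k\rangle e_k^*$$

completes the step.

By (3), $\sum_{k\preceq n}e_k^*$ is at distance at most $1$ from $a_n^*$, so it lies in $2B^*$. This settles the finite branches. For an infinite branch, take a weak* cluster point of these sums along the branch. □

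We now build a curve in $\ell_1(\Theta)$ whose increments are detected by the indicator functions of branches. As in Assouad's embedding theorem [2], it is a weighted sum of tent functions at different scales. Arranging neighboring intervals in a chain of the tree allows the scales to be arbitrarily far apart.

**Lemma 3.2.** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(r)/r\to\infty$ as $r\to0$. There are a tree $\Theta$, a continuous map $u:I\to\ell_1(\Theta)$, branches $b(s)$, $s\in I$, a constant $C$ and a function $\rho$ on $I$ such that $\rho(0)=0$, $r\le\rho(r)\le C\omega(r)$ for $r>0$, and for all $s,t\in I$,*

$$\|u(t)-u(s)\|_1\le34\,\rho(|t-s|),\qquad \langle1_{b(t)}-1_{b(s)},u(t)\rangle\ge\tfrac12\rho(|t-s|). \tag{4}$$

**Proof.** Choose $1=\varepsilon_0>\varepsilon_1>\cdots$ so that each $\varepsilon_n/\varepsilon_{n+1}$ is an integer not less than $4$, and so that $2^nr\le\omega(r)$ whenever $n\ge1$ and $0<r\le2\varepsilon_n$. Set

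$$\rho(r)=2^nr\quad\text{if }2\varepsilon_{n+1}<r\le2\varepsilon_n.$$

The bounds on $\rho$ hold with $C=\max\{1,1/\omega(2\varepsilon_1)\}$.

Let $\mathcal P_n$ be the partition of $I$ into intervals of length $\varepsilon_n$, closed on the left and, except for the last one, open on the right. Let $J^n(s)$ be the member of $\mathcal P_n$ containing $s$. For $J\in\mathcal P_n$, denote by $J_1,J_2,\dots$ the members of $\mathcal P_{n+1}$ contained in $J$, from left to right. We make $\Theta=\bigcup_{n\ge1}\mathcal P_n$ into a tree by declaring that the immediate predecessor of $J_{i+1}$ is $J_i$, and that the immediate predecessor of $J_1$ is $J$ when $J\neq I$.

Let $b(s)$ be the branch consisting of the intervals $J^n(s)$, $n\ge1$, and their predecessors. If $J=J^n(s)$ and $J_i=J^{n+1}(s)$, then $b(s)\cap\mathcal P_{n+1}=\{J_1,\dots,J_i\}$.

For $n\ge0$ and $K\in\mathcal P_{n+1}$ put $g_K(t)=\max\{\varepsilon_n-\operatorname{dist}(t,K),0\}$. Define $u_n(t)\in\ell_1(\Theta)$, supported on $\mathcal P_{n+1}$, by

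$$u_n(t)(J_1)=g_{J_1}(t),\qquad u_n(t)(J_i)=g_{J_i}(t)-g_{J_{i-1}}(t)\qquad(J\in\mathcal P_n,\ i\ge2).$$

Telescoping gives $\langle1_{b(s)},u_n(t)\rangle=g_{J^{n+1}(s)}(t)$. Therefore

$$\langle1_{b(t)}-1_{b(s)},u_n(t)\rangle=\min\{\varepsilon_n,\operatorname{dist}(t,J^{n+1}(s))\}\ge0. \tag{5}$$

Fix $t$ and let $K$ run through $\mathcal P_{n+1}$ from left to right. The numbers $g_K(t)\in[0,\varepsilon_n]$ first increase and then decrease, so their total variation is at most $2\varepsilon_n$. Moreover, $g_{J_1}(t)\ne0$ for at most three $J\in\mathcal P_n$. Hence $\|u_n(t)\|_1\le5\varepsilon_n$.

If $t$ is not a multiple of $\varepsilon_{n+1}$, the derivatives $g_K'(t)$ take the values $0,-1,0,1,0$ on five consecutive, possibly empty, blocks. Their total variation is at most $4$, and $g_{J_1}'(t)\neq0$ for at most three $J$. Thus $\|u_n'(t)\|_1\le7$. Being continuous and piecewise affine, $u_n$ is $7$-Lipschitz.

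Now put $u=\sum_{n\ge0}2^nu_n$. The series converges uniformly, because $2^{n+1}\varepsilon_{n+1}\le\frac12\,2^n\varepsilon_n$. Let $r=|t-s|>0$ and take $n$ with $2\varepsilon_{n+1}<r\le2\varepsilon_n$. Then

$$\|u(t)-u(s)\|_1\le7r\sum_{k\le n}2^k+10\sum_{k>n}2^k\varepsilon_k\le14\cdot2^nr+40\cdot2^n\varepsilon_{n+1}\le34\rho(r).$$

For this $n$ the expression in (5) is at least $\min\{\varepsilon_n,r-\varepsilon_{n+1}\}\ge r/2$. All other levels contribute nonnegative terms, so the second inequality in (4) follows. □

The second inequality in (4) involves $u(t)$ alone rather than $u(t)-u(s)$. This will allow us to obtain our examples from subdifferentials.

**Lemma 3.3.** *Let $A\subseteq X$ be nonempty and bounded, let $S:A\to X^*$ have bounded range, and let $c>0$. Suppose that*

$$\forall x,y\in A,\quad\langle S(x)-S(y),x\rangle\ge c\|x-y\|. \tag{6}$$

*Then $A\subseteq V(\partial f)$ for some Lipschitz convex function $f:X\to\mathbb R$.*

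**Proof.** The function $f(z)=\sup_{y\in A}\{\langle S(y),z\rangle+c\|z-y\|\}$ is finite, convex and Lipschitz. For $x\in A$, (6) gives $f(x)=\langle S(x),x\rangle$. Hence $f(z)\ge f(x)+\langle S(x),z-x\rangle+c\|z-x\|$ for all $z$, and so $S(x)+cB^*\subseteq\partial f(x)$. □

**Theorem 3.4.** *Let $X$ be non-Asplund, and let $\omega:(0,1]\to(0,\infty)$ be nondecreasing with $\omega(r)/r\to\infty$ as $r\to0$. There are a homeomorphic embedding $h:Q\to X$ and a Lipschitz convex function $f:X\to\mathbb R$ with the following properties.*

(i) *$h(Q_f)\subseteq V(\partial f)$. In particular, $h(Q_f)$ is a negativity set.*

(ii) *The arc $\gamma(t)=h(t,0,0,\dots)$ satisfies $\|\gamma(t)-\gamma(s)\|\le C'\omega(|t-s|)$ for some $C'$ and all $s\neq t$.*

*If $X$ contains an isomorphic copy of $\ell_1$, one can replace $Q_f$ by $Q$ in* (i).

**Proof.** Take $\Theta,u,b,\rho$ from Lemma 3.2. Apply Lemma 3.1 to the tree $\Theta\times\mathbb N$ formed by countably many mutually incomparable copies of $\Theta$. Define $U_k:\ell_1(\Theta)\to X$ by $U_kv=\sum_\theta v(\theta)x_{(\theta,k)}$, and let $b_k^*(s)$ be the functional associated with the branch $b(s)\times\{k\}$. Then $\|U_k\|\le2$, and $\langle b_k^*(s),U_jv\rangle$ equals $\langle1_{b(s)},v\rangle$ for $j=k$ and $0$ for $j\ne k$.

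The map

$$h(t)=\sum_{k\ge1}2^{-k}U_ku(t_k),\qquad t\in Q,$$

is continuous. By (4), for $s,t\in Q$ and every $k$,

$$\|h(t)-h(s)\|\le68\sum_j2^{-j}\rho(|t_j-s_j|), \tag{7}$$

$$\langle b_k^*(t_k)-b_k^*(s_k),h(t)\rangle\ge2^{-k-1}\rho(|t_k-s_k|). \tag{8}$$

Adding (8) to the same inequality with $s$ and $t$ interchanged gives

$$\langle b_k^*(t_k)-b_k^*(s_k),h(t)-h(s)\rangle\ge2^{-k}|t_k-s_k|.$$

Thus $h$ is injective, and it is an embedding because $Q$ is compact. Assertion (ii) follows from (7).

On $h(Q_n)$ define $S(h(t))=\sum_{k\le n}b_k^*(t_k)$. This map is bounded, and by (7) and (8) it satisfies (6) with $c=1/136$. Lemma 3.3 yields a Lipschitz convex $f_n$ with $h(Q_n)\subseteq V(\partial f_n)$, and we may assume $f_n(0)=0$. Choose $\lambda_n>0$ with $\sum_n\lambda_n\operatorname{Lip}(f_n)<\infty$ and set $f=\sum_n\lambda_nf_n$. Since $f-\lambda_nf_n$ is continuous and convex, $\partial f(x)$ contains a translate of $\lambda_n\partial f_n(x)$ for every $x$. This proves (i).

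Finally, suppose that $X$ contains $\ell_1$. In place of Lemma 3.1 use an isomorphic embedding $U:\ell_1(\Theta\times\mathbb N)\to X$ with $\|U\|\le2$, and let $U_k$ be its restriction to the $k$-th copy of $\ell_1(\Theta)$. By the Hahn–Banach theorem, every $E\subseteq\Theta\times\mathbb N$ admits $x_E^*\in X^*$ with $U^*x_E^*=1_E$, with a bound on $\|x_E^*\|$ independent of $E$. Hence $h$ is again an embedding satisfying (7) and (8). For $t\in Q$ let $S(h(t))=x_E^*$ with $E=\bigcup_kb(t_k)\times\{k\}$. By (4) and (7), this bounded map satisfies (6) on all of $h(Q)$ with $c=1/136$, and Lemma 3.3 applies. □

**Remark 3.5.** For $\omega(r)=r\log(e/r)$ the arc in (ii) has Hausdorff dimension one. On the other hand, the theorem is false for $\omega(r)=r$. Indeed, $\ell_1$ is not Asplund but has the Radon–Nikodým property, so by Corollary 2.5 none of its negativity sets contains a rectifiable arc.

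**Corollary 3.6.** *The following are equivalent.*

(i) *$X$ is not an Asplund space.*

(ii) *There is a σ-monotone operator with domain $X$ for which $\sigma<0$ at every point of an arc.*

(iii) *There is a Lipschitz convex function on $X$ whose subdifferential has nonempty interior at every point of an arc.*

(iv) *The unit ball of some equivalent norm on $X$ contains an arc consisting of vertices.*

**Proof.** Subdifferentials and normal cone operators are monotone. So, by Proposition 2.3, each of (ii)–(iv) provides an arc which is a negativity set, and (i) follows from Proposition 2.7. Theorem 3.4 gives (i) ⇒ (iii), and the last part of the proof of Proposition 2.3 gives (iii) ⇒ (ii).

To prove (i) ⇒ (iv), write $X=Y\times\mathbb R$. Then $Y$ is not Asplund, so there are a Lipschitz convex $f$ on $Y$ and an arc $\Gamma\subseteq V(\partial f)$. Adding to $f$ a constant and a multiple of the norm, we may assume $f\ge\|\cdot\|$. Choose $L$ greater than all values of $f$ on $\Gamma\cup(-\Gamma)\cup\{0\}$. The set

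$$\{(y,r):f(y)-L\le r\le L-f(-y)\}$$

is a closed, bounded, convex and symmetric neighborhood of $0$, hence the unit ball of an equivalent norm. For $y\in\Gamma$ it contains $(y,f(y)-L)$. Its normal cone at this point contains $\{\lambda(y^*,-1):\lambda>0,\ y^*\in\partial f(y)\}$, which has nonempty interior. □

## 4. The James tree space and the classification theorem

We now show that Theorem 3.4(i) cannot be improved for general non-Asplund spaces. We need four facts about separable metrizable spaces; see [6], and also [12] for the last one.

(D1) $\dim M\le n$ if and only if for every finite open cover $\{O_i\}$ of $M$ there is a closed cover $\{E_i\}$ with $E_i\subseteq O_i$ such that no point lies in more than $n+1$ of the sets $E_i$.

(D2) Passing to a subspace does not increase the dimension. A countable union of closed subsets of dimension at most $n$ has dimension at most $n$.

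(D3) $\dim(M'\cup M'')\le\dim M'+\dim M''+1$ for arbitrary subsets $M',M''$.

(D4) (Nagata–Smirnov) Every strongly countable-dimensional separable metrizable space is homeomorphic to a subset of $Q_f$.

Let $\mathcal D$ be the tree of finite sequences of zeros and ones, and let $\Delta=\{0,1\}^{\mathbb N}$ have its usual compact topology. For $\beta\in\Delta$, $\beta|n$ is its initial part of length $n$. A segment of $\mathcal D$ is a set of the form $\{\theta:\theta_1\preceq\theta\preceq\theta_2\}$. The James tree space $JT$ [10] is the completion of the finitely supported functions on $\mathcal D$ under the norm

$$\|x\|=\sup\Big(\sum_i\Big(\sum_{\theta\in\Sigma_i}x(\theta)\Big)^2\Big)^{1/2},$$

where the supremum is over finite families of disjoint segments $\Sigma_i$.

Each $\beta\in\Delta$ defines a functional of norm one by $\langle\beta^*,x\rangle=\sum_nx(\beta|n)$. These functionals are at mutual distance at least $1$, so the separable space $JT$ is not Asplund. By a theorem of Lindenstrauss and Stegall [11], *the coordinate functionals and the functionals $\beta^*$ together span a norm dense subspace of $JT^*$.*

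Let $R_n$ be the projection which replaces by zero the coordinates of length less than $n$. Then $\|R_n\|\le1$, and $\|R_nv\|$ decreases to $0$ for each $v\in JT$. Clearly

$$\beta|n=\alpha|n\quad\Longrightarrow\quad\langle\beta^*-\alpha^*,v\rangle=\langle\beta^*-\alpha^*,R_nv\rangle. \tag{9}$$

In particular, $(\beta,v)\mapsto\langle\beta^*,v\rangle$ is continuous on $\Delta\times JT$. If $\beta^1|n,\dots,\beta^k|n$ are pairwise distinct, the corresponding branches are disjoint from level $n$ on. The Cauchy–Schwarz inequality then gives

$$\sum_{i=1}^k|\langle(\beta^i)^*,R_nv\rangle|\le\sqrt k\,\|v\|. \tag{10}$$

The next lemma treats operators whose values are combinations of $m$ branch functionals. Points with few values form a set of bounded dimension. At points with many values, averaging removes one of the $m$ branches.

**Lemma 4.1.** *For every integer $m\ge0$ and every $c>0$ there is an integer $d(m,c)$ with the following property. Let $a_1,\dots,a_m\in[-1,1]$ and $G\subseteq JT\times\Delta^m$ satisfy*

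$$\forall(x,\beta),(y,\alpha)\in G,\quad\sum_{j=1}^ma_j\langle\beta_j^*-\alpha_j^*,x-y\rangle\ge c\|x-y\|. \tag{11}$$

*Then the closure of the projection of $G$ to $JT$ has dimension at most $d(m,c)$.*

**Proof.** We use induction on $m$. If $m=0$, the projection has at most one point, so we take $d(0,c)=0$.

Let $m\ge1$. By continuity we may assume that $G$ is closed. Since $\Delta^m$ is compact, the projection $JT\times\Delta^m\to JT$ is a closed map, so the image $A$ of $G$ is closed. Write $G(x)=\{\beta:(x,\beta)\in G\}$. Fix an integer $k\ge2$ with $2m/\sqrt k\le c/2$, put $q=m!(k-1)^m$, and set

$$A'=\{x\in A:\operatorname{card}G(x)\le q\},\qquad A''=A\setminus A'.$$

*Step 1: $\dim A'\le2q-1$.* Let $\{O_i\}$ be a finite open cover of $A'$. With the convention $\operatorname{dist}(x,\emptyset)=\infty$, the function

$$\lambda(x)=\max_i\min\{1,\operatorname{dist}(x,A'\setminus O_i)\}$$

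is positive and $1$-Lipschitz on $A'$. The open ball of $A'$ with center $x$ and radius $\lambda(x)$ lies in some $O_i$. For $n\ge1$ define on $A'$

$$\varphi_n(x)=\|R_nx\|+\frac1n-\frac c{8m}\lambda(x).$$

These functions are continuous, and at each point they decrease strictly to a negative limit. Put

$$F_1=\{\varphi_1\le0\},\qquad F_n=\{\varphi_n\le0\le\varphi_{n-1}\}\quad(n\ge2).$$

The sets $F_n$ form a closed cover of $A'$. It is locally finite, because the open set $\{\varphi_n<0\}$ misses $F_l$ for all $l>n$. Also $F_n\cap F_l=\emptyset$ for $l\ge n+2$, so each point lies in at most two of these sets.

For every $m$-tuple $w$ of elements of $\mathcal D$ of length $n$, let

$$F_{n,w}=\{x\in F_n:\ (\beta_1|n,\dots,\beta_m|n)=w\text{ for some }\beta\in G(x)\}.$$

These sets are closed in $A'$, again because the projection is a closed map. For each $n$ there are finitely many of them, and a point of $F_n$ lies in at least one and at most $q$ of them. So they form a locally finite closed cover of $A'$ in which no point is covered more than $2q$ times.

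If $x,y\in F_{n,w}$, then (9) and (11) give

$$c\|x-y\|\le2m(\|R_nx\|+\|R_ny\|)\le\frac c4(\lambda(x)+\lambda(y))\le\frac c4(2\lambda(x)+\|x-y\|).$$

Hence $\|x-y\|\le\frac23\lambda(x)$, and $F_{n,w}$ is contained in some $O_i$. Assign one such $i$ to each pair $(n,w)$, and let $E_i$ be the union of the sets assigned to $i$. By local finiteness the sets $E_i$ are closed, and (D1) gives $\dim A'\le2q-1$.

*Step 2: $\dim A''\le d(m-1,c/2)$.* By the Erdős–Rado lemma [7], among more than $q$ distinct sets of cardinality $m$ there are $k$ whose pairwise intersections all coincide. For $x\in A''$ apply this to the sets $\{(j,\beta_j):1\le j\le m\}$, $\beta\in G(x)$. We obtain distinct $\beta^1(x),\dots,\beta^k(x)\in G(x)$ such that, for each $j$, the components $\beta_j^1(x),\dots,\beta_j^k(x)$ are either all equal or pairwise distinct.

Let $P(x)$ be the set of those $j$ for which they are all equal. It has at most $m-1$ elements. Choose $n(x)$ so large that, for each $j\notin P(x)$, the initial parts $\beta_j^i(x)|n(x)$, $1\le i\le k$, are pairwise distinct. Divide $A''$ into countably many classes according to $P(x)$, $n(x)$ and the array of these initial parts.

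Let $x,y$ belong to one class, with common data $P$ and $n$. For $j\notin P$, (9) and (10) yield

$$\Big|\frac1k\sum_{i=1}^k\langle\beta_j^i(x)^*-\beta_j^i(y)^*,x-y\rangle\Big|\le\frac2{\sqrt k}\|x-y\|.$$

Apply (11) to $(x,\beta^i(x))$ and $(y,\beta^i(y))$, and average over $i$. The result is

$$\sum_{j\in P}a_j\langle\beta_j^1(x)^*-\beta_j^1(y)^*,x-y\rangle\ge\Big(c-\frac{2m}{\sqrt k}\Big)\|x-y\|\ge\frac c2\|x-y\|.$$

After adding terms with zero coefficients if necessary, this is (11) with $m-1$ and $c/2$. By the induction hypothesis, the closure of each class has dimension at most $d(m-1,c/2)$. Step 2 now follows from (D2).

By (D3), we can take $d(m,c)=2q+d(m-1,c/2)$. □

**Theorem 4.2.** *Every negativity set in $JT$ is covered by countably many closed finite-dimensional subsets of $JT$. In particular, it is strongly countable-dimensional.*

**Proof.** By Proposition 2.3 it is enough to consider a set $A$ satisfying (2). Let $x\in A$. By the theorem of Lindenstrauss and Stegall, there are a finite rational combination $w^*$ of coordinate functionals, rational numbers $a_1,\dots,a_m$ and $\beta(x)\in\Delta^m$ such that

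$$\Big\|S(x)-w^*-\sum_{j=1}^ma_j\beta_j(x)^*\Big\|\le\frac c4.$$

Since repetitions among the $\beta_j(x)$ are allowed, we may assume $|a_j|\le1$. Divide $A$ into countably many classes according to $(w^*,m,a_1,\dots,a_m)$. Within a class $w^*$ cancels in (2), so the pairs $(x,\beta(x))$ satisfy (11) with $c/2$ in place of $c$. By Lemma 4.1, the closure of each class is finite-dimensional. □

We can now state the main result.

**Theorem 4.3.** *For a separable metrizable space $M$ the following are equivalent.*

(i) *Every non-Asplund Banach space contains a negativity set homeomorphic to $M$.*

(ii) *$JT$ contains a negativity set homeomorphic to $M$.*

(iii) *$M$ is strongly countable-dimensional.*

*Moreover, a nonzero Asplund space contains a negativity set homeomorphic to $M$ if and only if $M$ is countable, while a Banach space containing an isomorphic copy of $\ell_1$ contains one for every separable metrizable $M$.*

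**Proof.** The implication (i) ⇒ (ii) holds because $JT$ is not Asplund, and (ii) ⇒ (iii) is Theorem 4.2. The implication (iii) ⇒ (i) follows from (D4), Theorem 3.4(i) and Remark 2.2(i).

The assertion on Asplund spaces follows from Proposition 2.7, since every countable metrizable space embeds in $\mathbb R$. The assertion on spaces containing $\ell_1$ follows from the last part of Theorem 3.4, since every separable metrizable space embeds in $Q$. □

**Corollary 4.4.** *There is a Lipschitz convex function $f$ on $JT$ such that $V(\partial f)$ contains a homeomorphic copy of $I^n$ for every $n$. There is no monotone operator $T$ on $JT$ such that $V(T)$ contains a homeomorphic copy of $Q$.*

**Proof.** The first assertion follows from Theorem 3.4. Every nonempty open subset of $Q$ contains cubes of all dimensions, so by Baire's theorem $Q$ is not strongly countable-dimensional. Now apply Proposition 2.3 and Theorem 4.2. □

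Since $JT$ does not contain $\ell_1$, one might expect the Hilbert cube to occur only in spaces which do. Our last example shows that this is not so.

**Example 4.5.** Let $d$ be the square root of a compatible metric on $Q$. For distinct $s,t\in Q$ define $w_{s,t}\in C(Q)$ by

$$w_{s,t}(z)=\frac{d(t,z)-d(s,z)}{d(s,t)}.$$

The triangle inequalities for $d^2$ and $d$ give

$$|w_{s,t}(z)|\le\frac{d(s,t)}{d(s,z)+d(t,z)}\le1.$$

Suppose that $s_n\to s$ and $t_n\to t$, with $s_n\neq t_n$. If $s\ne t$, then $w_{s_n,t_n}$ converges uniformly. If $s=t$, it tends to $0$ at every $z\neq s$. Hence every sequence in $W=\{w_{s,t}:s\ne t\}$ has a pointwise convergent subsequence, which is weakly Cauchy because it is bounded.

For any set $W$ with this property, the interpolation method of Davis, Figiel, Johnson and Pełczyński ([5]; see also [8]) provides a Banach space $Y$ with no copy of $\ell_1$ and an injective bounded operator $j:Y\to C(Q)$ which maps the unit ball onto a set containing $W$. Fix $t_0\in Q$ and put $h(t)=j^{-1}(d(t_0,\cdot)-d(t,\cdot))$. If $\delta_t$ denotes evaluation at $t$, then

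$$\|h(s)-h(t)\|\le d(s,t),\qquad\langle j^*\delta_s-j^*\delta_t,h(s)-h(t)\rangle=2d(s,t).$$

Thus $h$ is a homeomorphic embedding, and $h(Q)$ is a sharp subset of $Y$.
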